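# How Large Can the Uncertainty in Risk-Aware Estimation Be? Sharp Bounds for Unimodal Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty principle of Koumpis and Kalogerias bounds the product of an estimator's mean squared error (mse) and predictive squared error variance (sev) from below by a model-dependent constant. That constant is at least the product of the two separate minima. We determine how large the ratio of these two bounds can be for an $n$-dimensional state with a finite fourth moment and unimodal posterior densities. For log-concave posteriors the worst ratio has order $n$, and order $\min\{n,\kappa\}$ if the posterior covariances have condition number at most $\kappa$. For quasi-concave posteriors it is exactly $(n+3)^2$ in every dimension. For star-unimodal posteriors it is $(\pi^2/64+o(1))\,n^4/\log^2 n$ as $n\to\infty$. In this last class the observation matters: if it takes at most $J$ values, with $J$ fixed, the worst ratio has order $n^{4-2/(J+1)}$. All lower bounds come from explicit models.

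## 1 Introduction

An estimator used in a safety-critical system should have a loss that is small on average and that fluctuates little. The two goals can conflict. A designer therefore wants to know how severe the conflict can be, preferably from qualitative features of the model that can be checked before any posterior moment is computed.

Kalogerias, Chamon, Pappas and Ribeiro [2] measured the fluctuation by the expected posterior variance of the squared error (sev), and found the mse/sev Pareto frontier in closed form; see also [3]. Koumpis and Kalogerias [1] then proved that every square-integrable estimator satisfies

$$
\mathrm{mse}(\hat X)\,\mathrm{sev}(\hat X)\ \ge\ \mathfrak h(\mathcal P)\ \ge\ \mathrm{mse}_{\min}\,\mathrm{sev}_{\min}, \tag{1}
$$

where $\mathfrak h(\mathcal P)$ is the least product along the frontier of the model $\mathcal P$. The right-hand side would be attained if the two goals did not conflict. The strength of the principle is thus measured by the *uncertainty ratio*

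$$
\Gamma(\mathcal P)\triangleq\frac{\mathfrak h(\mathcal P)}{\mathrm{mse}_{\min}\,\mathrm{sev}_{\min}}\ \ge 1 .
$$

In [1, Theorem 3], the gap in (1) is bounded through a skewness functional and the extreme posterior eigenvalues. These bounds do not say whether $\Gamma$ stays finite over a class of models, even for scalar unimodal posteriors. Without shape assumptions it does not (Section 6). We find its worst case under the standard notions of unimodality, assuming throughout a finite fourth moment and posterior densities on $\mathbb R^n$. There are three main results.

**–An Exact Constant for Quasi-Concave Posteriors (Section 3).** If the posterior densities have convex superlevel sets, the supremum of $\Gamma$ is exactly $(n+3)^2$. The conditional mean always achieves this factor. No choice of estimator guarantees a smaller one, even when the posterior covariance is the identity.

**–Linear Growth for Log-Concave Posteriors (Section 4).** For log-concave posteriors the supremum has order $n$. The same holds for $(-1/n)$-concave posteriors, which include heavy-tailed laws. For log-concave posteriors with covariance condition number at most $\kappa$, the order is $\min\{n,\kappa\}$.

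**–Sharp Asymptotics for Star-Unimodal Posteriors (Section 5).** If the densities only decrease along rays from a mode, the supremum is $(\pi^2/64+o(1))n^4/\log^2n$. For observations with at most $J$ values, $J$ fixed, it has order $n^{4-2/(J+1)}$. In particular, a totally hidden state gives only $n^3$.

We know of no earlier determination of the worst-case ratio in these classes. The closest results are moment inequalities. On the line, Johnson and Rogers [4] studied the moments that unimodal laws can have, and Klaassen, Mokveld and van Es [5] found the sharp bound on squared skewness minus kurtosis. The scalar case of our inequality (8) belongs to that theory. In higher dimensions, Bobkov and Koldobsky [6] bounded the variance of the squared norm from below on convex bodies. Bobkov's isoperimetric inequality [7] implies the $O(n)$ upper bound in the log-concave case, with an unspecified constant, and our use of localization follows his. Our upper bound in terms of $\kappa$ is a consequence of Letwin's inequality [8], which extends the sharp thin-shell bound of Chen and Klartag [9].

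## 2 The Uncertainty Ratio and Unimodal Posteriors

A model $\mathcal P$ is the joint law of a state $X\in\mathbb R^n$ and an observation $Y$. We always assume that $\mathbb E|X|^4<\infty$ and that almost every posterior has a Lebesgue density. An estimator is *admissible* if it is a square-integrable function of $Y$. Define

$$
\mathrm{mse}(\hat X)\triangleq\mathbb E|X-\hat X|^2,\qquad 
\mathrm{sev}(\hat X)\triangleq\mathbb E\,\mathrm{Var}\big(|X-\hat X|^2\,\big|\,Y\big).
$$

Let $\mathrm{mse}_{\min}$, $\mathrm{sev}_{\min}$ and $\mathfrak h$ be the infima of mse, sev and their product over admissible estimators. By [1, Theorem 1], this agrees with the definition of $\mathfrak h$ given there. Our examples have finite moments of all orders, so they also satisfy the moment assumption of [1].

For a given posterior, write $m$ for the mean, $\Sigma\succ0$ for the covariance, $S=\operatorname{tr}\Sigma$, and $V(a)=\mathrm{Var}|X-a|^2$. Completing the square gives

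$$
\mathbb E|X-a|^2=S+|a-m|^2,\qquad V(a)=V_*+4(a-m-\Delta)^\top\Sigma(a-m-\Delta), \tag{2}
$$

where $\Delta=\frac12\Sigma^{-1}\mathbb E\{|X-m|^2(X-m)\}$. Here $V_*>0$, since spheres are null sets. The risk-neutral and maximally risk-averse estimators of [1] are $\hat X_0^*=m$ and $\hat X_\infty^*=m+\Delta$.

We use the normalized costs $A=\mathrm{mse}/\mathrm{mse}_{\min}$ and $B=\mathrm{sev}/\mathrm{sev}_{\min}$. Both are at least $1$, and $\Gamma=\inf AB$.

**Lemma 1 (Lagrangian Form).** *We have $\mathrm{mse}_{\min}=\mathbb ES$ and $\mathrm{sev}_{\min}=\mathbb EV_*$. For $\mu>0$, let $L(\mu)=\inf_{\hat X}(A+\mu B)$. Then*

$$
L(\mu)=\mathbb E\min_{a\in\mathbb R^n}\Big\{\frac{S+|a-m|^2}{\mathrm{mse}_{\min}}+\frac{\mu V(a)}{\mathrm{sev}_{\min}}\Big\},\qquad 2\sqrt\Gamma=\inf_{\mu>0}\frac{L(\mu)}{\sqrt\mu}. \tag{3}
$$

We also use the elementary identity

$$
H(x,z)\triangleq\min_{\theta\in\mathbb R}\{\theta^2x+(1-\theta)^2z\}=\frac{xz}{x+z}\qquad(x,z>0),
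$$

in which the minimizer lies in $[0,1]$.

We consider four classes of densities $p$. Up to null sets, each is contained in the next.

- *Log-concave:* $-\log p$ is convex.
- *$(-1/n)$-concave:* $p^{-1/n}:\mathbb R^n\to(0,\infty]$ is convex. Student densities are examples.
- *Quasi-concave:* every set $\{p>t\}$ is convex.
- *Star-unimodal:* for some mode $x_0$ and every $u$, the function $t\mapsto p(x_0+tu)$ is nonincreasing on $(0,\infty)$.

A model belongs to a class if almost all of its posteriors do. The last class is a common assumption in distributionally robust optimization [14].

Throughout, $N\triangleq n+3$, and $R$ is a random variable with density $nr^{n-1}$ on $[0,1]$. Its moments satisfy

$$
r_j\triangleq\mathbb ER^j=\frac n{n+j},\qquad \mathrm{Var}\,R=\frac{r_2}{(n+1)^2},\qquad \mathrm{Var}(R^2)=\frac{4r_2^2}{n(n+4)}.
$$

A random vector with a density is star-unimodal about $x_0$ if and only if it has the law of $x_0+RW$ for some $W$ independent of $R$ (see [10] and [11, Chapter 2]).

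**Lemma 2 (Ray Inequalities).** *With $q=(n+2)/(n+3)$,*

$$
\mathbb E(R^2-qR)^2=\frac{r_4}{N^2},\qquad \min_b\mathrm{Var}(R^2-bR)=\frac{\mathrm{Var}(R^2)}{N^2}. \tag{4}
$$

*If $X$ is star-unimodal about $x_0$ and has a finite fourth moment, then for every $a\in\mathbb R^n$,*

$$
\mathbb E|X-x_0|^4\le N^2\,\mathbb E\big(|X-a|^2-|x_0-a|^2\big)^2, \tag{5}
$$

$$
V(x_0)\le N^2V(a), \tag{6}
$$

$$
4\big(\mathbb E|X-x_0|^2\big)^2\le N^2V(x_0). \tag{7}
$$

Both lemmas are proved in the Appendix.

## 3 An Exact Constant for Quasi-Concave Posteriors

By (6), a posterior mode has risk within a factor $N^2$ of the minimum. Its mse, however, may be far from minimal. Under quasi-concavity the mean has the same risk guarantee, and the factor cannot be lowered.

**Theorem 1 (Quasi-Concave Posteriors).** *Let $n\ge1$. Every quasi-concave density on $\mathbb R^n$ with a finite fourth moment satisfies*

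$$
V(m)+2S^2+2\operatorname{tr}\Sigma^2\le(n+3)^2\,V(a)\qquad\text{for all }a\in\mathbb R^n. \tag{8}
$$

*The supremum of $\Gamma$ over quasi-concave models equals $(n+3)^2$. It is unchanged if the observation is required to be constant and the covariance to be the identity.*

*Proof of Theorem 1.* **Upper bound.** Let $(X,T)$ and $(X',T')$ be independent and uniform on $\{(x,t):0<t<p(x)\}$. Then $X$ and $X'$ have density $p$, and $T\ne T'$ almost surely.

Condition on $(T,T',X')$ with $T<T'$. Now $X$ is uniform on the convex set $\{p>T\}$, which contains $X'$. Its conditional law is therefore star-unimodal about $X'$, and (5) applies with $x_0=X'$. On $\{T'<T\}$, exchange the roles of the two points. Taking expectations gives

$$
\mathbb E|X-X'|^4\le N^2\,\mathbb E\big(|X-a|^2-|X'-a|^2\big)^2=2N^2V(a).
$$

Expanding about $m$, the left side equals $2V(m)+4S^2+4\operatorname{tr}\Sigma^2$. This proves (8). Averaging over $Y$, the conditional mean has $A=1$ and $B\le N^2$. Hence $\Gamma\le N^2$.

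**Lower bound.** Fix $n$ and let $\varepsilon\downarrow0$. Let $U$ be uniform on the ball $D=\{|x|^2\le2x_1\}$, which has center $e_1$ and radius $1$. Take $Y$ constant. Let $X=U$ with probability $\varepsilon$, and otherwise let $X$ be uniform on the cylinder

$$
C=\{(x_1,x'):\ (n+1)\varepsilon\le x_1\le(n+2)\varepsilon,\ |x'|\le\rho\}.
$$

For $n=1$, $C$ is an interval and there is no $\rho$ to choose. By symmetry $\Sigma$ is diagonal. Moreover $|m|=O(\varepsilon)$, and

$$
\Sigma_{11}=\varepsilon+\frac{\varepsilon}{n+2}+O(\varepsilon^2),\qquad 
\Sigma_{ii}=\frac{\varepsilon}{n+2}+\frac{(1-\varepsilon)\rho^2}{n+1}\quad(i\ge2).
$$

We can thus choose $\rho^2=(n+1)\varepsilon+O(\varepsilon^2)$ so that $\Sigma$ is a multiple of the identity. On $C$ we then have $|x|^2\le(n+1)\varepsilon+O(\varepsilon^2)\le2x_1$ for small $\varepsilon$. So $C\subset D$, and the density of $X$ is quasi-concave.

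Polar coordinates about the origin give $U=RW$, with $W$ independent of $R$ and $|W|^2=2W_1$. Hence $|U|^2-2qU_1=|W|^2(R^2-qR)$. On $C$, both $|x|^2$ and $x_1$ are $O(\varepsilon)$. By (4),

$$
V_*\le\mathbb E\big(|X|^2-2qX_1\big)^2=\frac{\varepsilon\,\mathbb E|U|^4}{N^2}+O(\varepsilon^2),
\qquad V(0)=\varepsilon\,\mathbb E|U|^4+O(\varepsilon^2).
$$

Now consider any estimate $a$.

*Case 1: $|a|\le\varepsilon^{1/4}$.* The triangle inequality in $L^2$ gives $\sqrt{V(a)}\ge\sqrt{V(0)}-O(\varepsilon^{3/4})$. Thus $B\ge N^2-o(1)$, uniformly in $a$.

*Case 2: $|a|>\varepsilon^{1/4}$.* Since $S=O(\varepsilon)$, (2) gives $A\ge c\,\varepsilon^{-1/2}$ for some $c=c(n)>0$.

As $A,B\ge1$, it follows that $\Gamma\ge N^2-o(1)$. Rescaling $X$ makes $\Sigma=I$ and leaves $\Gamma$ unchanged. ∎

In this example, a rare event spreads the state over a ball. The risk can be reduced by a factor approaching $(n+3)^2$. Any fixed fractional reduction, however, requires a bias that is arbitrarily large compared with the posterior spread.

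## 4 Linear Growth for Log-Concave Posteriors

Stronger concavity excludes the sharp spike used above, and saves a factor of order $n$. We use two known results.

*Localization* [12, Corollary 2.4]. Let $g_1,g_2$ be continuous on a convex body $K\subset\mathbb R^n$, with $\int_Kg_1>0$ and $\int_Kg_2=0$. Then there are affine maps $\gamma:[0,1]\to K$ and $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1(g_1\circ\gamma)\,\ell^{n-1}>0$ and $\int_0^1(g_2\circ\gamma)\,\ell^{n-1}=0$.

*Quadratic forms* [8, Theorem 1.2]. If $Z$ is log-concave with mean zero and identity covariance, then $\mathrm{Var}(Z^\top MZ)\le8\operatorname{tr}M^2$ for every symmetric $M$. We need this only for the bound $1+2\kappa$ below.

**Theorem 2 (Dimension and Conditioning).**

*(a) For $n\ge1$, every $(-1/n)$-concave model satisfies $\mathrm{sev}(\hat X_0^*)\le12(n+3)\,\mathrm{sev}_{\min}$. In particular, $\Gamma\le12(n+3)$.*

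*(b) For $n\ge2$ and $\kappa\ge1$, let $\Gamma_{\rm lc}(n,\kappa)$ be the supremum of $\Gamma$ over log-concave models with $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$ almost surely. Then*

$$
1+\frac{\min\{n,\kappa\}}{30}\le\Gamma_{\rm lc}(n,\kappa)\le\min\{12(n+3),\,1+2\kappa\},
\qquad \sup_\kappa\Gamma_{\rm lc}(n,\kappa)\ge\frac{n+1}2 .
$$

*Proof of Theorem 2.* **Part (a).** It suffices to prove $V(m)\le12N\,V(a)$ for a single density $p$ and every $a$. Exhaust the interior of $\{p>0\}$ by convex bodies. The normalized restrictions of $p$ are $(-1/n)$-concave, and their moments up to order four converge. So we may assume that $p$ is supported on a convex body, on which it is continuous and positive. Translate so that $m=0$.

Put $f(x)=|x-a|^2-\mathbb E|X-a|^2$ and $h(x)=|x|^2-S$. We claim that

$$
\mathbb Eh^2\le8N\,\mathbb Ef^2+8S^2/N. \tag{9}
$$

Suppose not, and apply localization to $g_1=(h^2-8Nf^2-8S^2/N)p$ and $g_2=hp$. We obtain a probability measure $\nu$ on a segment, with density proportional to $\ell^{n-1}p$, such that

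$$
\mathbb E_\nu h=0,\qquad \mathbb E_\nu h^2>8N\,\mathbb E_\nu f^2+8S^2/N. \tag{10}
$$

These conditions exclude a segment that is a single point. The density of $\nu$ is quasi-concave, because

$$
\{\ell^{n-1}p>s\}=\{s^{1/n}p^{-1/n}-\ell^{(n-1)/n}<0\}
$$

is a sublevel set of a convex function.

Write a sample from $\nu$ as $c+Te$, where $|e|=1$, $\mathbb ET=0$ and $\mathbb ET^2=\sigma^2$. Along the segment, $f$ is a monic quadratic in $T$. Thus (8) in dimension one gives

$$
\mathrm{Var}(T^2)+4\sigma^4\le16\,\mathbb E_\nu f^2 .
$$

The condition $\mathbb E_\nu h=0$ says that $|c|^2+\sigma^2=S$. Hence $h=2\langle c,e\rangle T+T^2-\sigma^2$, with $|c|^2\le S$. Using $8S\sigma^2\le 8S^2/N+2N\sigma^4$ and $N\ge4$, we get

$$
\mathbb E_\nu h^2\le8S\sigma^2+2\mathrm{Var}(T^2)
\le\frac{8S^2}N+\frac N2\big(4\sigma^4+\mathrm{Var}(T^2)\big)
\le\frac{8S^2}N+8N\,\mathbb E_\nu f^2 .
$$

This contradicts (10), so (9) holds. In dimension $n$, (8) gives $2S^2\le N^2V(a)$. Substituting in (9) yields $V(m)\le12N\,V(a)$.

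**Part (b), upper bound.** By (2) and the quadratic-form inequality with $M=\Sigma$,

$$
4\lambda_{\min}|\Delta|^2\le4\Delta^\top\Sigma\Delta\le V(m)\le8\operatorname{tr}\Sigma^2\le8\lambda_{\max}S .
$$

So $|\Delta|^2\le2\kappa S$. The estimator $\hat X_\infty^*$ is therefore admissible, with $B=1$ and $A\le1+2\kappa$. The other upper bound is part (a).

**Part (b), lower bound.** Let $G$ be standard Gaussian in $\mathbb R^{n-1}$, and let $F$ be an independent exponential variable of mean one. Put $T=|G|^2/2+F$. The pair $(G,T)$ has a log-concave density, proportional to $e^{-t}\mathbf 1\{t\ge|g|^2/2\}$. The variable $T$ is gamma distributed with shape $\alpha=(n+1)/2$. Take $Y$ constant, and set

$$
\xi=\frac{T-\alpha}{\sqrt\alpha},\qquad\varepsilon=\kappa^{-1/2},\qquad X=(G,\varepsilon\xi).
$$

Then $m=0$ and $\Sigma=\mathrm{diag}(1,\dots,1,\varepsilon^2)$.

The ratio $F/T$ is independent of $T$. Hence $\mathbb E\{F|T\}=T/\alpha$ and $\mathrm{Var}(F-T/\alpha)=1-1/\alpha$. We also have $\mathbb E\xi^3=2/\sqrt\alpha$ and $\mathbb E\xi^4=3+6/\alpha$. Therefore $\zeta=\xi^2-1-2\xi/\sqrt\alpha$ is centered, is uncorrelated with $\xi$, and has variance $2+2/\alpha$.

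Put $\delta=(\alpha-1+\varepsilon^2)/\sqrt\alpha$. For $a=(a',t)$, substituting $|G|^2=2T-2F$ gives

$$
|X-a|^2=\text{const}-2\langle a',G\rangle-2(F-T/\alpha)+\varepsilon^2\zeta+2(\delta-\varepsilon t)\xi .
$$

The four random terms are uncorrelated, so

$$
V(a)=V_*+4|a'|^2+4(\delta-\varepsilon t)^2,\qquad V_*=4\Big(1-\frac1\alpha\Big)+2\varepsilon^4\Big(1+\frac1\alpha\Big)\le6 .
$$

Both costs are minimized over $a'$ at $a'=0$. Writing $t=\theta\delta/\varepsilon$, we obtain

$$
\Gamma=\min_\theta\,(1+\theta^2x)\big(1+(1-\theta)^2z\big)\ge1+H(x,z),\qquad x=\frac{\kappa\delta^2}{n-1+\varepsilon^2},\quad z=\frac{4\delta^2}{V_*}.
$$

For $n\ge2$ we have $\delta^2\ge(n-1)^2/(2(n+1))\ge n/12$. Hence $x\ge\kappa/12$ and $z\ge n/18$, which gives $H(x,z)\ge\min\{n,\kappa\}/30$. As $\kappa\to\infty$, we have $x\to\infty$ and $z\to\alpha-1$, so $1+H(x,z)\to(n+1)/2$. ∎

A severe log-concave trade-off thus needs both high dimension and poor conditioning. If the covariances of log-concave posteriors are multiples of the identity, minimizing the risk at most triples the mse, in any dimension.

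## 5 Sharp Asymptotics for Star-Unimodal Posteriors

In the previous classes, the conditional mean attains the worst-case order in $n$, and the extremal models need no observation. Star-unimodal models behave differently. Each posterior offers a choice between its mean and its mode, and the better choice switches at some value of the multiplier $\mu$. An observation can spread these switching points over many scales, so that no multiplier works well.

Let $\Gamma_\star(n)$ be the supremum of $\Gamma$ over star-unimodal models in dimension $n$. Let $\Gamma_\star(n,J)$ be the supremum when $Y$ takes at most $J$ values. Logarithms are natural.

**Theorem 3 (Star-Unimodal Posteriors).** *As $n\to\infty$,*

$$
\Gamma_\star(n)=\Big(\frac{\pi^2}{64}+o(1)\Big)\frac{n^4}{\log^2n}. \tag{11}
$$

*The lower bound holds already for bounded states and scalar observations. For each fixed $J\ge1$,*

$$
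\frac{1-o(1)}{16J^2}\;n^{4-\frac2{J+1}}\le\Gamma_\star(n,J)\le4(J+1)(n+3)^{4-\frac2{J+1}}. \tag{12}
$$

*Proof of Theorem 3.* **Step 1: Moving from the mean to the mode.** For each posterior, define

$$
s=\frac S{\mathrm{mse}_{\min}},\quad w=\frac{V_*}{\mathrm{sev}_{\min}},\quad x=\frac{N^2\sqrt{V_*}}{2\,\mathrm{mse}_{\min}},\quad z=\frac{2N^2S\sqrt{V_*}}{\mathrm{sev}_{\min}} .
$$

Then $\mathbb Es=\mathbb Ew=1$ and $xz=N^4sw$. If $x_0$ is a mode, (6) and (7) give

$$
V(x_0)\le N^2V_*,\qquad |m-x_0|^2\le\mathbb E|X-x_0|^2\le\tfrac12N^2\sqrt{V_*}.
$$

Let $a=m+\theta(x_0-m)$ with $\theta\in[0,1]$. The difference $|X-a|^2-|X-x_0|^2$ is affine in $X$, with standard deviation at most $2(1-\theta)|m-x_0|\sqrt S$. Therefore

$$
\frac{S+|a-m|^2}{\mathrm{mse}_{\min}}\le s+\theta^2x,\qquad
\sqrt{\frac{V(a)}{\mathrm{sev}_{\min}}}\le N\sqrt w+(1-\theta)\sqrt z. \tag{13}
$$

**Step 2: Upper bounds.** Fix $\eta\in(0,1)$. Square the second inequality in (13), using $(u+v)^2\le2u^2/\eta+(1+\eta)v^2$. Minimizing over $\theta$ and applying (3) gives

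$$
2\sqrt{\Gamma\mu}\le L(\mu)\le1+\frac{2N^2\mu}\eta+(1+\eta)\,\mathbb EH(x,\mu z). \tag{14}
$$

We average over $\mu$, using the classical representation of the geometric mean by parallel sums (cf. [13]):

$$
\int_0^\infty H(x,\mu z)\,\mu^{-3/2}d\mu=\sqrt{xz}\int_0^\infty\frac{du}{\sqrt u\,(1+u)}=\pi\sqrt{xz}.
$$

By Cauchy–Schwarz, $\mathbb E\sqrt{xz}\le N^2$. When $\eta^6N^4>1$, integrating (14) against $\mu^{-3/2}$ over $[\eta^{-2}N^{-4},\eta^4]$ gives

$$
2\sqrt\Gamma\,\log(\eta^6N^4)\le2\eta N^2+4\eta N^2+(1+\eta)\pi N^2 .
$$

Let $n\to\infty$ and then $\eta\to0$. This proves the upper bound in (11).

Now suppose that $Y$ takes at most $J$ values, with probabilities $p_j$. Consider the $J+1$ disjoint intervals $(N^{2i/(J+1)},N^{2(i+1)/(J+1)})$, $0\le i\le J$. One of them, say $(t,t')$, contains none of the numbers $p_jx_j$. Use a mode when $p_jx_j\le t$, and the mean otherwise. In the latter case,

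$$
p_jz_j=\frac{N^4(p_js_j)(p_jw_j)}{p_jx_j}\le\frac{N^4p_jw_j}{t'} .
$$

By (13), Minkowski's inequality and $1\le t<t'\le N^2$,

$$
A\le1+Jt\le(J+1)t,\qquad \sqrt B\le N+\frac{N^2}{\sqrt{t'}}\le\frac{2N^2}{\sqrt{t'}} .
$$

Since $t/t'=N^{-2/(J+1)}$, the upper bound in (12) follows.

**Step 3: A family of models.** Let $n\ge2$ and $1/n\le\eta<1$. Let $Q$ be a probability measure on $[n^{-2}/\eta,\ \eta]$. Give $Y$ the law $\omega v^{-2}Q(dv)$, where $\omega$ is the normalizing constant. Then $\mathbb E\{Y^2g(Y)\}=\omega\int g\,dQ$ for every $g\ge0$.

Given $Y=v$, let $\xi\in\{-1,1\}$ have mean $u=\sqrt{1-v}$, and hence variance $v$. Let $U$ be uniform on the unit ball centered at the origin, with $R$, $U$ and $(Y,\xi)$ independent. For $0\le\varepsilon\le1/2$, set

$$
X^\varepsilon=\sqrt Y\,R\,(\xi e_1+\varepsilon e_2+\varepsilon^2U).
$$

For $\varepsilon>0$, the state is bounded and its posteriors have densities that are star-unimodal about the origin. Write $\Gamma^\varepsilon$ for the ratio of this model, and use superscripts in the same way for its costs.

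Put $V_n=\mathrm{Var}(R^2)/N^2$, so that $V_n\le4/n^4$. Let $b_0$ attain the minimum in (4). For the estimator $\hat X=b_0\sqrt Y e_2/(2\varepsilon)$,

$$
|X^\varepsilon|^2-2\langle\hat X,X^\varepsilon\rangle\longrightarrow Y(R^2-b_0R)
$$

uniformly as $\varepsilon\to0$. Hence $\limsup_{\varepsilon\to0}\mathrm{sev}^\varepsilon_{\min}\le\omega V_n$.

For the limiting state $X^0$, the posterior variance is $v(\mathrm{Var}R+r_1^2v)$. This is at most $(1+\eta)v^2$, because $\mathrm{Var}R\le n^{-2}\le\eta v$. Thus

$$
\mathrm{mse}^\varepsilon_{\min}\to\mathrm{mse}^0_{\min}\in(0,(1+\eta)\omega].
$$

Define $\bar A=\mathrm{mse}^0/\mathrm{mse}^0_{\min}$ and $\bar B=\mathrm{sev}^0/(\omega V_n)$. We claim that

$$
\liminf_{\varepsilon\to0}\Gamma^\varepsilon\ge\inf_{\hat X}\bar A\bar B. \tag{15}
$$

We may assume that the left side is finite. Along a sequence $\varepsilon\to0$, choose estimators whose products $AB$ converge to it. Since $A,B\ge1$, their costs are bounded, so these estimators are bounded in $L^2$. The observation does not depend on $\varepsilon$, so we may apply them to $X^0$.

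The states are uniformly bounded, and $|X^\varepsilon-X^0|\le2\varepsilon$. Hence $|X^\varepsilon-\hat X|^2-|X^0-\hat X|^2$ has $L^2$ norm $O(\varepsilon)$. Both $\mathrm{mse}$ and $\sqrt{\mathrm{sev}}$ therefore change by $O(\varepsilon)$. Together with the bounds on the two minima, this proves (15).

**Step 4: Bounding every estimator.** Write the first coordinate of an estimator as $\sqrt v\,b$, where $b=b(v)$. Its other coordinates can only increase $\bar A$, and they do not affect $\bar B$. Conditioning on $R$ to compute the variance gives

$$
\bar A\ge1+\int\frac{(b-r_1u)^2}{(1+\eta)v}\,dQ,\qquad
\bar B=\frac1{V_n}\int\big[\mathrm{Var}(R^2-2buR)+4b^2r_2v\big]dQ. \tag{16}
$$

We draw two consequences. First, $\mathrm{Var}R=r_2/(n+1)^2\le r_2v$, so

$$
\mathrm{Var}(R^2)\le2\,\mathrm{Var}(R^2-2buR)+8b^2\,\mathrm{Var}R\le2\big[\mathrm{Var}(R^2-2buR)+4b^2r_2v\big].
$$

Thus $\bar B\ge N^2/2$.

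Second, drop the variance term in (16), use $V_n\le4/n^4$, and minimize over $b$ for each $v$. For every $t>0$, this gives

$$
\bar A+t^2\bar B\ge\int r_1^2u^2\,H\Big(\frac1{(1+\eta)v},\,t^2n^4r_2v\Big)dQ\ge c\,t\,n^2\int\varphi(n^2tv)\,dQ,
$$

where

$$
\varphi(\tau)=\frac\tau{1+\tau^2},\qquad c=r_1^2r_2\,\frac{1-\eta}{1+\eta}.
$$

Now use $2\sqrt{\bar A\bar B}=\inf_{t>0}(\bar A/t+t\bar B)$. The two consequences, the bound $\bar A\ge1$ and (15) yield

$$
\liminf_{\varepsilon\to0}2\sqrt{\Gamma^\varepsilon}\ \ge\ \inf_{t>0}\max\Big\{\frac1t,\ \frac{n^2t}2,\ c\,n^2\!\int\varphi(n^2tv)\,Q(dv)\Big\}. \tag{17}
$$

**Step 5: Choosing the scales.** Fix $\eta$ and let $n\to\infty$. Let $Q$ have density proportional to $1/v$ on $[n^{-2}/\eta,\eta]$. If $t\le n^{-2}\log n$ or $t\ge2/\log n$, the maximum in (17) is at least $n^2/\log n$. For all other $t$,

$$
\int\varphi(n^2tv)\,dQ=\frac{\arctan(n^2t\eta)-\arctan(t/\eta)}{2\log(\eta n)}
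\ge\frac{\arctan(\eta\log n)-\arctan\frac2{\eta\log n}}{2\log(\eta n)}
=\frac{\pi/4+o(1)}{\log n}.
$$

Since $c\to(1-\eta)/(1+\eta)$, we obtain

$$
2\sqrt{\Gamma_\star(n)}\ge\Big(\frac\pi4\cdot\frac{1-\eta}{1+\eta}-o(1)\Big)\frac{n^2}{\log n}.
$$

Letting $\eta\to0$ completes the proof of (11).

For (12), put $\rho=n^{1/(J+1)}$ and $\eta=\rho^{-2}$. Let $Q$ be uniform on the points $v_j=\rho^{-2j}$, $1\le j\le J$, which lie in the required interval. If $t\le\rho/n^2$ or $t\ge1/\rho$, the maximum in (17) is at least $n^2/(2\rho)$. Otherwise $n^2t\in[\rho,\rho^{2J+1}]$. Some $n^2tv_j$ then lies in $[1/\rho,\rho]$, where $\varphi\ge1/(2\rho)$. Hence

$$
2\sqrt{\Gamma_\star(n,J)}\ge\frac{c\,n^2}{2J\rho}.
$$

Since $c\to1$, the lower bound in (12) follows. ∎

For $J=1,2,3$, the worst ratios have orders $n^3$, $n^{10/3}$ and $n^{7/2}$. Each further observation value raises the exponent, and no fixed alphabet reaches the rate in (11).

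## 6 Examples and Discussion

**Some shape assumption is necessary.** Take $Y$ constant and $X=\xi e_1+\varepsilon^2U$. Here $\xi$ is Bernoulli with mean $\varepsilon$, and $U$ is independent and uniform on the unit ball. Then $S=O(\varepsilon)$ and $V_*\le V(e_1/2)=O(\varepsilon^4)$. If $|a|\ge1/4$, then $A\ge c/\varepsilon$ for a constant $c>0$. If $|a|<1/4$, then

$$
\sqrt{V(a)}\ge\tfrac12\sqrt{\mathrm{Var}\,\xi}-\sqrt{V(e_1/2)},
$$

so $B\ge c/\varepsilon^3$. Thus $\Gamma$ is unbounded over unrestricted models in every dimension.

**Large skewness need not mean a large ratio.** The skewness functional of [1] satisfies $d(\mathcal P)^2=4\,\mathbb E\{\Delta^\top\Sigma^{-1}\Delta\}$. In the example of Theorem 1, Case 1 shows that the minimizer of $V$ has norm greater than $\varepsilon^{1/4}$. Hence $d(\mathcal P)\to\infty$. After rescaling to $\Sigma=I$, the upper bound on $\Gamma$ supplied by [1, Theorem 3] exceeds $d(\mathcal P)^2/n$ and diverges. The true ratio tends to $(n+3)^2$.

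**What remains undetermined.** The constants in Theorem 1 and in (11) are sharp. Theorem 2 and (12) are sharp in order only. For log-concave models, our bounds place the worst value of $\Gamma/n$ asymptotically between $1/2$ and $12$.

## 7 Conclusion

We determined how far the mse/sev uncertainty bound can exceed the product of the separate minima, for models with a finite fourth moment and unimodal posterior densities. The worst factor has order $n$ under log-concavity and equals $(n+3)^2$ under quasi-concavity. Under star-unimodality it is asymptotic to $\pi^2n^4/(64\log^2n)$. In the first two classes the conditional mean achieves these guarantees. In the third, the extremal models use the observation to impose a trade-off at many levels of risk aversion at once.

## 8 Appendix

### 8.1 Proof of Lemma 1

By (2), $\mathrm{mse}_{\min}=\mathbb ES$ and $\mathrm{sev}_{\min}\ge\mathbb EV_*$. The estimators $m+\Delta\mathbf 1\{|\Delta|\le k\}$ are admissible. Their conditional risks tend to $V_*$ as $k\to\infty$, and are bounded by the integrable variable $V(m)$. Dominated convergence gives $\mathrm{sev}_{\min}=\mathbb EV_*$.

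The expression minimized in (3) is a strictly convex quadratic in $a$ with measurable coefficients. Its minimizer $a_\mu$ is therefore measurable; up to a rescaling of $\mu$, it is the estimator of [2]. Comparison with $a=m$ gives

$$
\frac{|a_\mu-m|^2}{\mathrm{mse}_{\min}}\le\frac{\mu V(m)}{\mathrm{sev}_{\min}},
$$

so $a_\mu$ is admissible. This proves the formula for $L$. The formula for $\Gamma$ follows from $2\sqrt{AB}=\inf_{\mu>0}(A+\mu B)/\sqrt\mu$ by exchanging two infima. ∎

### 8.2 Proof of Lemma 2

For real $z$ and $c$, projecting onto the span of $R$ in $L^2$ gives

$$
\min_b\mathbb E(zR^2-bR+c)^2=\Big(r_4-\frac{r_3^2}{r_2}\Big)z^2+2\Big(r_2-\frac{r_1r_3}{r_2}\Big)zc+\Big(1-\frac{r_1^2}{r_2}\Big)c^2 .
$$

The three brackets equal $r_4/N^2$, $-r_2/((n+1)N)$ and $1/(n+1)^2$, respectively. Hence

$$
\min_b\mathbb E(zR^2-bR+c)^2=\frac1{N^2}\,\mathbb E\Big(zR^2-\frac{Nc}{n+1}\Big)^2. \tag{18}
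$$

For $z=1$ and $c=0$, the minimizer is $r_3/r_2=q$. This gives the first identity in (4). Taking $z=1$ and minimizing also over $c$ gives the second.

Write $X=x_0+RW$, so that

$$
|X-a|^2-|x_0-a|^2=R^2|W|^2-2R\langle a-x_0,W\rangle .
$$

Apply (18) conditionally on $W$. For every constant $c$,

$$
N^2\,\mathbb E\big(|X-a|^2-|x_0-a|^2+c\big)^2\ge\mathbb E\Big(|X-x_0|^2-\frac{Nc}{n+1}\Big)^2 .
$$

The choice $c=0$ gives (5). The choice $c=|x_0-a|^2-\mathbb E|X-a|^2$ gives (6), since the right side is at least $V(x_0)$.

Finally, (7) is the radial estimate used for convex bodies in [6]. From $\mathbb E|W|^4\ge(\mathbb E|W|^2)^2$,

$$
V(x_0)\ge\Big(\frac{r_4}{r_2^2}-1\Big)\big(\mathbb E|X-x_0|^2\big)^2=\frac{4\big(\mathbb E|X-x_0|^2\big)^2}{n(n+4)},
$$

and $n(n+4)\le N^2$. ∎
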